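# Long Records of Conservative Parameter-Affine Oscillators: Convex Estimation and a Random Convergence Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least squares estimation of a smooth parameter-affine model is studied on a record whose length $N$ grows while the noise does not vanish. The true map is symplectic, and its fully measured, sufficiently exciting trajectory lies on a Diophantine invariant torus with twist. Other models in the class may be damped or chaotic. If the damping terms are absent or act independently on the actions, a number of convex problems independent of $N$ computes the local minimizer at the true trajectory to any prescribed polynomial accuracy, without an initial guess. For white Gaussian noise this estimate attains the Cramér–Rao bound up to noise levels $N^{1/2-\varepsilon}$. Below a fixed noise level it is the global minimizer, with probability tending to one. A planar oscillator fitted with two damping terms behaves differently. Under an explicit nondegeneracy condition and fixed small Gaussian noise, the number of local minimizers that fit better than the truth diverges. The globally optimal damping estimate then decays as a random power of $N$, with an exponent that is asymptotically uniform on $[1/2,1]$.**

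## I. Introduction

Consider measurements $y_k=\bar x_k+\xi_k$ of one trajectory $\bar x$ and the parameter estimation problem (PEP)

$$\min_{p,x_0,\dots,x_{N-1}}\ \frac12\sum_{k=0}^{N-1}|x_k-y_k|^2\quad\text{s.t.}\quad x_{k+1}=f(x_k,p),\ \ x_k\in\mathbb X,\ \ p\in\mathbb P. \tag{1}$$

The model is parameter-affine in the sense that all its transitions satisfy

$$x_{k+1}=\Phi(x_k)+\Gamma(x_k,x_{k+1})\,p. \tag{2}$$

The second argument of $\Gamma$ allows for semi-implicit discretizations.

Bonilla, Diehl, Logist, De Moor and Van Impe [1] replace such a PEP by two convex problems that need no initial guess. For fixed $N$ and $\|\xi\|\to0$, they show that the result is within $\mathcal O(\|\xi\|^2)$ of the exact solution. Both of their examples are oscillators. For an oscillator, accuracy comes from observing many periods, and then $\|\xi\|$ diverges. A frequency error of order $1/N$ puts the simulation out of phase, so that linearization becomes less reliable as the data improve. This paper asks whether a few convex problems can still solve (1) in that regime.

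For sums of sinusoids, the frequency rate $N^{-3/2}$ is classical [2], as is the difficulty caused by local minima [3]. For nonlinear oscillators, rates faster than $N^{-1/2}$ were observed numerically in [4]. The efficient one-step estimator of [5] concerns a fixed time interval. The finite-sample theory of linearly parameterized systems in [6] uses exact states. McGoff and Nobel [7] prove consistency of trajectory fitting, without rates, for model classes of zero entropy. They also show that it can fail under strong noise when the class contains chaotic maps. No earlier result appears to give the limit law of (1), or a convex method for solving it, for nonintegrable oscillators.

The contributions concern a symplectic true map and a quasi-periodic true trajectory, under Assumptions A1–A4 below.

1. When the damping terms are absent or independent, the error analysis of [1] is made uniform in $N$, in any dimension. The norm of the perturbation is replaced by a much weaker spectral quantity. Accuracy $N^{-A}$ is reached with a number of convex problems that does not depend on $N$ (Theorem 1).
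2. In the same case, the estimate is efficient under white Gaussian noise. Below a fixed noise level it is the global minimizer with probability tending to one, even when chaotic trajectories compete with it (Theorem 2).
3. For a planar oscillator, a second, nondegenerate damping term destroys this picture at every sufficiently small fixed noise level. The global minimizer then has a random convergence exponent (Theorem 3).

Section II gives the method and Section III states the results. Sections IV–VI contain the proofs. Examples and conclusions are in Sections VII and VIII.

## II. The Convex Approach

Write $\theta=(x_0,p)$, and let $X_k(\theta)$ be the simulated state. For sequences, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_h$ is the root mean square over $0\le k<h$. Fix $\gamma\in(0,1/4]$ and put

$$n=\lfloor N/3\rfloor,\qquad \rho=N^{\gamma/4},\qquad \Lambda=\lceil N^{\gamma/13}\rceil .$$

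The method uses neither the frequencies nor the noise variance.

### A. Step 0: Filtering

For $w\in\mathbb R^n$ and a sequence $z$, define $(w*z)_t=\sum_{j<n}w_jz_{t+j}$ and

$$\|w\|_*=\sum_{m<n}\Big|\sum_{j<n}w_je^{-2\pi ijm/n}\Big|,\qquad [z]=\max_{0\le t,m<n}\Big|\frac1n\sum_{j<n}z_{t+j}e^{2\pi ijm/n}\Big|.$$

Solve the convex problem

$$\min_w\ [\,y-w*y\,]\quad\text{s.t.}\quad\|w\|_*\le\rho, \tag{3}$$

and take $z_k=(w*y)_k$, $k<n$, as the first *target*. This is the adaptive filter of Nemirovski and coauthors [8].

### B. Step 1: Convexification

As in the first step of [1], the nonlinearities are evaluated on a known sequence. Set $x_0=z_0$ and

$$p=\arg\min_p\sum_{k<n-1}|z_{k+1}-\Phi(z_k)-\Gamma(z_k,z_{k+1})p|^2. \tag{4}$$

### C. Step 2: Growing horizon

Start with $h=1$. While $h<n$, put $h'=\min(\Lambda h,n)$, solve

$$\min_s\ \|X(\theta)+DX(\theta)s-z\|_{h'}^2+h^2|s|^2, \tag{5}$$

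and replace $(\theta,h)$ by $(\theta+s,h')$. Lengthening the horizon gradually is a known device in data assimilation [9]. The penalty in (5) allows it to grow by a power of $N$ each time.

### D. Step 3: Refinement

Solve

$$\min_s\ \|X(\theta)+DX(\theta)s-y\|_N^2, \tag{6}$$

and take $z=X(\theta)+DX(\theta)s$ as the new target. This is the second step of [1], taken at an exact trajectory. Only the linearized states are kept, because $X(\theta+s)$ may be out of phase.

One pass through Steps 1–3 is called a *round*. Its output is the value of $\theta$ after Step 2. A round consists of at most $\lceil13/\gamma\rceil+2$ linear least squares problems and takes $\mathcal O(N)$ operations.

## III. Assessment of Solution Error

Let $\mathbb T=\mathbb R/\mathbb Z$. The following assumptions hold throughout.

- **A1:** The functions $f,\Phi,\Gamma$ are $C^\infty$, and the sets $\mathbb X\subset\mathbb R^{2d}$ and $\mathbb P\subset\mathbb R^{n_p}$ are compact. The parameter is $p=(a,c)$, with *damping parameters* $c\in\mathbb R^{n_c}$, $n_c\ge0$. For $c=0$, $f(\cdot,p)$ is a symplectic diffeomorphism of $\mathbb R^{2d}$.
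- **A2:** The true parameter $\bar p=(\bar a,0)$ is interior to $\mathbb P$. There is a smooth embedding $K_0:\mathbb T^d\to\operatorname{int}\mathbb X$ with $f(K_0(\varphi),\bar p)=K_0(\varphi+\omega)$, and $\bar x_k=K_0(\bar\varphi_k)$ with $\bar\varphi_k=\bar\varphi_0+k\omega$. The frequency is Diophantine: $\operatorname{dist}(j\cdot\omega,\mathbb Z)\ge C^{-1}|j|^{-C}$ for $j\in\mathbb Z^d\setminus\{0\}$.
- **A3:** The matrix $\int(\Gamma^T\Gamma)(K_0(\varphi),K_0(\varphi+\omega))\,d\varphi$ is positive definite.

The last assumption uses the standard frame of KAM theory [10]. Let $J$ be the symplectic matrix, $T=DK_0$ and $B=JT(T^TT)^{-1}$. The form $T^TJT$ is invariant under the rotation, hence constant. It is also exact, hence zero. Thus $[T,B]$ is invertible and $T^TJB=-\mathrm{Id}$. Symplecticity gives

$$\partial_xf\,T(\varphi)=T(\varphi+\omega),\qquad \partial_xf\,B(\varphi)=B(\varphi+\omega)+T(\varphi+\omega)A(\varphi)$$

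for a smooth matrix function $A$.

- **A4:** The twist $\tau=\int A(\varphi)\,d\varphi$ is invertible.

Two situations are distinguished.

- **D1 (independent damping):** The $d\times n_c$ matrix $\int T(\varphi+\omega)^TJ\,\partial_cf(K_0(\varphi),\bar p)\,d\varphi$ has rank $n_c$. This is automatic if $n_c=0$.
- **D2 (excess damping):** Here $d=1$ and $n_c=2$. Put $\chi(x)=\partial_c\det\partial_xf(x,\bar p)\in\mathbb R^2$. The mean of $\chi$ over the region enclosed by the invariant curve and its time mean $\int\chi(K_0(\varphi))d\varphi$ are linearly independent.

Constants $C$ may depend on the model, the torus and $\gamma$, but not on $N$ or the data. Two standard facts are used repeatedly. First, the points $(\bar\varphi_k,k/h)$, $k<h$, equidistribute in $\mathbb T^d\times[0,1]$, uniformly in $\bar\varphi_0$. Second, a smooth function of mean zero has bounded partial sums along $\bar\varphi_k$.

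The next lemma is a Birkhoff normal form with parameters. Write $q=p-\bar p$.

*Lemma 1:* For every $r\ge4$ there are smooth coordinates $x=K(\varphi,I,q)$ near the torus, with $K(\varphi,0,0)=K_0(\varphi)$, in which the model reads

$$\varphi^+=\varphi+\omega+I+R_1,\qquad I^+=I+G(I,q)+R_2,\qquad G=M(I,q)\,c. \tag{7}$$

Here $R_1,R_2$ are smooth and $\mathcal O(|(I,q)|^r)$. Moreover:

(a) Under D1, $M(0,0)$ has rank $n_c$. Under D2, $M(0,0)$ and $\partial_IM(0,0)$ are linearly independent.

(b) The columns of $T$ and $\partial_aK(\cdot,0,0)$ are linearly independent functions on $\mathbb T^d$.

*Proof:* Put $w=(I,q)$. In the coordinates $K_0(\varphi)+B(\varphi)I$, the model has the form

$$\varphi^+=\varphi+\omega+A(\varphi)I+b(\varphi)q+\mathcal O(|w|^2),\qquad I^+=I+m(\varphi)q+\mathcal O(|w|^2).$$

Let $\bar m$ be the mean of $m$, and let $Qw=(I+\bar mq,q)$. The dependence on $\varphi$ is removed degree by degree in $w$, first from $I^+$ and then from $\varphi^+$.

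Adding a homogeneous polynomial $u(\varphi,w)$ to the coordinate concerned changes the term of that degree by $u(\varphi+\omega,Qw)-u(\varphi,w)$. On the Fourier mode $j\ne0$, this operator is $e^{2\pi ij\cdot\omega}$ times a unipotent matrix, minus the identity. By A2 its inverse is polynomially bounded in $|j|$, so all nonzero modes can be removed smoothly. The first substitution for $I$ is linear in $q$ alone.

Up to $\mathcal O(|w|^r)$, the result is $(\varphi+\Omega(w),\,I+G(w))$ with $\partial_I\Omega(0)=\tau$. At $w=0$, $\partial_IK$ equals $B$ plus a tangential term.

For a map $k:\mathbb T^d\to\mathbb R^{2d}$, define the actions $\mathcal A(k)=\frac12\int(Dk)^TJk\,d\varphi$. Their first variation is $\int(Dk)^TJ\,\delta k\,d\varphi$. By Stokes' theorem they are preserved by symplectic maps. The function $\alpha(I,q)=\mathcal A(K(\cdot,I,q))$ satisfies $\partial_I\alpha(0)=-\mathrm{Id}$ and

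$$\alpha(I+G,q)-\alpha(I,q)=\mathcal A\big(f(K(\cdot,I,q),\bar p+q)\big)-\mathcal A(K(\cdot,I,q))+\mathcal O(|w|^r). \tag{8}$$

Hence $G=\mathcal O(|w|^r)$ on $c=0$, and this part of $G$ can be moved into the remainder. Taking $\Omega-\omega$ as the new $I$, which A4 permits, gives (7).

Identity (8) remains valid in the new coordinates. Differentiating it in $c$ at $q=0$ gives

$$\partial_I\alpha(I,0)M(I,0)=\mathfrak m(I)+\mathcal O(|I|^{r-1}),\qquad \mathfrak m(I)=\partial_c\mathcal A\big(f(K(\cdot,I,0),(\bar a,c))\big)\big|_{c=0}.$$

The matrix $\mathfrak m(0)$ is the one in D1. If $d=1$, then $\mathfrak m(I)$ is, up to sign, the integral of $\chi$ over the interior of $K(\cdot,I,0)$. Since $T^TJ\partial_IK=-\tau^{-1}$ is constant, $\mathfrak m'(0)$ is a nonzero multiple of the time mean of $\chi$. This proves (a).

For (b), suppose $\partial_aK\,\delta=T\psi$ for constant vectors $\delta,\psi$. Differentiate the identity $f(K(\varphi,0,q),\bar p+q)=K(\varphi+\omega,0,q)+\mathcal O(|q|^r)$, valid for $c=0$, in the direction $\delta$. This gives $\partial_af\,\delta=0$ on the torus. Differentiating (2) then shows that $\Gamma$ annihilates $(\delta,0)$ there. By A3, $\delta=0$, and so $\psi=0$. ∎

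The perturbation is measured by

$$\nu=\frac1N\ \sup_{\alpha\in\mathbb R,\ 0\le t\le t'<N}\Big|\sum_{k=t}^{t'}\xi_ke^{2\pi i\alpha k}\Big|. \tag{9}$$

This quantity can be small even when the individual errors $\xi_k$ are large. Let $\Pi$ be the orthogonal projector onto the range of $DX(\bar\theta)$, where $\bar\theta=(\bar x_0,\bar p)$.

*Theorem 1:* Assume A1–A4 and D1. For large $N$ there is a feasible neighborhood $\mathcal U_N$ of $\bar\theta$, independent of the data, with the following property. For every perturbation with $\nu\le N^{-\gamma}$, problem (1) has exactly one local minimizer $\theta^\circ$ in $\mathcal U_N$, and

$$\max_k|X_k(\theta^\circ)-\bar x_k-(\Pi\xi)_k|\le C\nu^2. \tag{10}$$

The output $\theta_i$ of round $i$ satisfies

$$|\theta_i-\theta^\circ|+\max_k|X_k(\theta_i)-X_k(\theta^\circ)|\le N^{-i\gamma/4}. \tag{11}$$

In the remaining results, the $\xi_k$ are independent $\mathcal N(0,\sigma^2\mathrm{Id})$ vectors.

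*Theorem 2:* Assume A1–A4 and D1.

(a) If $0<\sigma\le N^{1/2-2\gamma}$, Theorem 1 applies with probability tending to one. The vector $\sigma^{-1}\big(N^{1/2}(a^\circ-\bar a),\,N^{5/2}c^\circ\big)$ converges to a nondegenerate centered normal law, whose covariance is the limit of the rescaled Cramér–Rao bound. Also $\|X(\theta^\circ)-\bar x\|^2/\sigma^2$ converges in law to $\chi^2_{2d+n_p}$.

(b) There is $\sigma_0>0$ such that, for fixed $\sigma\in(0,\sigma_0]$, $\theta^\circ$ is the unique global minimizer of (1) with probability tending to one.

*Theorem 3:* Assume A1–A4 and D2. There is $\sigma_0>0$ such that the following holds for fixed $\sigma\in(0,\sigma_0]$. Any measurable choice $(x^*,a^*,c^*)$ of a global minimizer of (1) satisfies

$$-\frac{\log|c^*|}{\log N}\ \xrightarrow{\ \text{law}\ }\ \mathrm{Uniform}\big[\tfrac12,1\big],\qquad \frac{\|x^*-\bar x\|^2}{\sigma^2\log\log N}\ \xrightarrow{\ P\ }\ 2. \tag{12}$$

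With probability tending to one, (1) has at least $(\log N)/C$ local minimizers whose cost is below that of the true trajectory.

Linearization predicts neither limit in (12). Under D2, a direction $c\in\ker M(0,0)$ has bounded sensitivity in the coordinates (7). The problem linearized at the truth therefore gives a damping error of order at least $N^{-1/2}$, and a trajectory error that is bounded in probability.

## IV. Proof to Theorem 1

Put $\beta=\gamma/6$ and use Lemma 1 with $r\ge\max(150,\,2+3/\beta)$. Let $\psi_k=\varphi_k-\bar\varphi_k$. Then $v(\theta)=(\psi_0,I_0,a-\bar a,c)$ is a smooth chart near $\bar\theta$. Define

$$D_h=\operatorname{diag}(\mathrm{Id},\,h\,\mathrm{Id},\,\mathrm{Id},\,h^2\,\mathrm{Id}),$$

and let $\mathcal X^h(u)$ be the trajectory on $k<h$ with $D_hv=u$.

*Lemma 2:* Assume D1. For large $N$, $1\le h\le N$ and $|u|\le N^{-\beta}$, the first two derivatives of each $\mathcal X^h_k$ are bounded by $C$. If also $h\ge C$, then $\|D\mathcal X^h(u)s\|_h\ge|s|/C$. Finally,

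$$\Big|\frac1N\sum_k\xi_k^TD^j\mathcal X_k^N(u)\Big|\le C\nu,\qquad j=1,2. \tag{13}$$

*Proof:* With $\hat I=hI$ and $\hat c=h^2c$, (7) becomes

$$\psi_{k+1}=\psi_k+\tfrac1h(\hat I_k+hR_1),\qquad \hat I_{k+1}=\hat I_k+\tfrac1h\big(M(\hat I_k/h,q)\hat c+h^2R_2\big).$$

While the rescaled variables are $\mathcal O(N^{-\beta})$, the terms $hR_1$ and $h^2R_2$ are $\mathcal O(1/N)$, together with their first two derivatives. The discrete Gronwall inequality shows that the variables remain $\mathcal O(N^{-\beta})$ for $h$ steps. It also bounds $(\psi_k,\hat I_k)$ in $C^2$ as functions of $u$, and their increments in $k$ by $C/h$ in the same norm. This gives the first claim.

With $t=k/h$,

$$D\mathcal X_k^h(0)u=T(\bar\varphi_k)\big(\psi_0+t\hat I_0+\tfrac12t^2M(0,0)\hat c\big)+\partial_aK(\bar\varphi_k,0,0)(a-\bar a)+\mathcal O(|u|/h).$$

By equidistribution, its mean square tends to a quadratic form in $u$. This form is positive definite by Lemma 1(a,b). The bound on second derivatives extends the estimate to $|u|\le N^{-\beta}$.

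For (13), expand $K$ in a Fourier series in $\varphi$. This writes $\mathcal X_k^N(u)=\sum_je^{2\pi ij\cdot\bar\varphi_k}g_{j,k}(u)$. The first two derivatives of $g_{j,k}$ have size and total variation in $k$ that decrease faster than any power of $|j|$. Summation by parts and (9) finish the proof. ∎

**The local minimizer.** Let $\mathcal U_N=\{\theta:|D_Nv(\theta)|<N^{-\beta}\}$, which is feasible for large $N$. Put $F(u)=\frac12\|\mathcal X^N(u)-y\|_N^2$ and $S(u)=D\mathcal X^N(u)$, with adjoints taken for $\|\cdot\|_N$. Lemma 2 gives

$$\nabla F(0)=-S(0)^*\xi=\mathcal O(\nu),\qquad \nabla^2F(u)=S(0)^*S(0)+\mathcal O(|u|+\nu). \tag{14}$$

Thus $F$ is uniformly strongly convex on the ball. Its minimizer $u^\circ$ is $\mathcal O(\nu)$, hence interior, and

$$u^\circ=(S(0)^*S(0))^{-1}S(0)^*\xi+\mathcal O(\nu^2). \tag{15}$$

This proves (10).

**Step 0.** The argument follows [8]. Take a smooth function $\zeta$ with support in $(0,1)$ and integral one. For a small $\eta>0$, set

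$$w^\circ_k=\frac1n\zeta(k/n)\sum_{|j|\le N^\eta}e^{-2\pi ikj\cdot\omega}.$$

By Poisson summation, for every $m$ the sum $n^{-1}\sum_k\zeta(k/n)e^{2\pi ik\alpha}$ is $1+\mathcal O(n^{-m})$ at $\alpha=0$ and is $\mathcal O((1+n\operatorname{dist}(\alpha,\mathbb Z))^{-m})$ for all $\alpha$. Hence $\|w^\circ\|_*\le CN^{d\eta}\le\rho$.

For small $\eta$, the retained frequencies are $N^{-1/2}$ apart modulo one, by A2. The remaining Fourier coefficients of $K_0$ decrease faster than any power. Therefore $r^\circ=\bar x-w^\circ*\bar x$ is bounded by $1/N$ at all times.

Every filter satisfies $\sum_j|w_j|\le\|w\|_*$, and $|(w*z)_t|\le\|w\|_*[z]$ for $t<n$. Let $w$ solve (3) and put $r'=\bar x-w*\bar x$. Comparison with $w^\circ$ gives $[r']\le C\rho\nu+1/N$. Since filters commute,

$$r'=w^\circ*r'+r^\circ-w*r^\circ .$$

It follows that $|z_t-\bar x_t|\le C\rho^2(\nu+1/N)\le CN^{-\gamma/2}$ for $t<n$. In particular, the first target satisfies

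$$\max_{k<n}|z_k-X_k(\theta^\circ)|\le\delta\le N^{-\gamma/3} \tag{16}$$

for some $\delta$.

**Steps 1 and 2.** Suppose (16) holds. In (4), the normalized Gram matrix is uniformly positive definite by A3, and the residuals at $p^\circ$ are $\mathcal O(\delta)$. Hence Step 1 gives $|\theta-\theta^\circ|\le C\delta$. With $\Delta=v(\theta)-v(\theta^\circ)$, this is the case $h=1$ of

$$|D_h\Delta|\le C\delta. \tag{17}$$

Assume (17) for some $h$. Then $|D_{h'}\Delta|\le C\Lambda^2\delta=o(N^{-\beta})$, so Lemma 2 applies on the horizon $h'$. Put $H=Dv(\theta)$ and $S'=D\mathcal X^{h'}(D_{h'}v(\theta))$. Since $\Lambda^4\delta\to0$, Taylor's formula gives

$$X(\theta)+DX(\theta)s-z=S'D_{h'}(\Delta+Hs)+\mathcal O(\delta),$$

with an error term that does not depend on $s$.

Consider the trial step for which $Hs$ cancels the $I_0$ and $c$ components of $\Delta$ and has no other components. It has $|s|\le C\delta/h$, so its cost in (5) is at most $C\delta^2$. The optimal step therefore satisfies

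$$|s|\le C\delta/h,\qquad |D_{h'}(\Delta+Hs)|\le C\delta .$$

The new error in the chart is $\Delta+Hs+\mathcal O(|s|^2)$, and $h'^2|s|^2\le C\Lambda^2\delta^2\le\delta$. Thus (17) holds for $h'$, with a larger constant. There are at most $\lceil13/\gamma\rceil$ stages and $N/n\le4$. Consequently, $u=D_Nv(\theta)$ satisfies $|u-u^\circ|\le C\delta$ at the end of Step 2.

**Step 3.** The new target does not depend on the chart. It equals $\mathcal X^N(u)+S(u)s$, where $s=-(S(u)^*S(u))^{-1}\nabla F(u)$. By (14),

$$|s|\le C\delta,\qquad |u+s-u^\circ|\le C(\delta+\nu)\delta .$$

The new target therefore satisfies (16) with $C(\delta+\nu)\delta\le N^{-\gamma/4}\delta$ in place of $\delta$. Induction on the rounds gives (11). ∎

## V. Proof to Theorem 2

A union bound over $t,t'$ and a grid of frequencies gives $\nu\le C\sigma\sqrt{(\log N)/N}$ with probability tending to one. Under the hypothesis of (a), it follows that $\nu\le N^{-\gamma}$ and $\nu^2=o(\sigma/\sqrt N)$. The first term of (15) is exactly Gaussian, with covariance equal to the inverse Fisher information. The matrix $S(0)^*S(0)$ has a positive definite limit, and $q$ is linear in $u$. Together with (10), this proves (a).

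Part (b) requires control of all feasible trajectories. The next two lemmas hold under either D1 or D2.

Consider a feasible piece of trajectory on a window of $\ell$ samples. Shift the window to start at zero, and put $e_k=x_k-\bar x_k$. Call the piece *close* if

$$\|e\|\le L:=1+\log\ell .$$

All estimates below are uniform in the position of the window. Let $r\ge150$.

*Lemma 3:* For large $\ell$, a close piece stays in the domain of (7), and

$$|q|\le CL\ell^{-1/2},\qquad |I_k|\le\ell^{-1/7},\qquad |\psi_k|\le\ell^{-1/22},\qquad \|\psi\|\le CL. \tag{18}$$

(a) Under D1, $|D_\ell v|\le C\ell^{-1/22}$.

(b) Under D2, $|I_k|\le\ell^{-2/3}$. On $|I|\le\ell^{-2/3}$ one has $\partial_IG(I,q)=\mu+\mathcal O(\ell^{-8/7})$, where $\mu=\partial_IG(0,q)$.

(c) In both cases, and for every $\ell$, the close pieces can be split into $C\ell^C$ classes of diameter at most $(\ell+1)^{-2}$ in the maximum norm.

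*Proof:* By (2) and compactness, $\Gamma(\bar x_k,\bar x_{k+1})q=\mathcal O(|e_k|+|e_{k+1}|)$. With A3 this bounds $q$. At times when the piece is in the chart, $|\psi_k|+|I_k|\le C(|e_k|+|q|)$. The squares of these quantities therefore sum to at most $CL^2$.

Some sample has $|e_k|\le L/\sqrt\ell$. Follow the piece from there in both directions. The predecessor of a point near the torus is also near it, because $f(\cdot,\bar p)$ is a diffeomorphism and $q$ is small. While $I=\mathcal O(\ell^{-1/7})$, each step changes $I$ by at most $CL/\sqrt\ell$. Reaching $|I|=\ell^{-1/7}$ would thus contribute at least $\ell^{1/2-3/7}/(CL)$ to the sum of squares, which is impossible.

Now $\psi$ moves by at most $2\ell^{-1/7}$ per step. A value $|\psi_k|>\ell^{-1/22}$ would contribute at least $\ell^{1/7-3/22}/C$, which is again impossible. This proves (18). In particular, $\psi_k$ can be treated as a real vector, and $R_1,R_2=\mathcal O(\ell^{-20})$.

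(a) Summing (7) twice gives

$$\psi_k=\psi_0+kI_0+\tfrac12k(k-1)M(0,0)c+\mathcal O(\ell^{2-1/7}|c|+\ell^{-18}).$$

Evaluate this at $0,m,2m$, where $m=\lfloor(\ell-1)/2\rfloor$, and use the injectivity of $M(0,0)$.

(b) Put $g_k=G(I_k,q)$. For an intermediate value $\mu_k$ of $\partial_IG$,

$$g_{k+1}=(1+\mu_k)g_k+\mathcal O(\ell^{-20}),\qquad \psi_{k+2}-2\psi_{k+1}+\psi_k=g_k+\mathcal O(\ell^{-20}). \tag{19}$$

Here $|\mu_k|\le C|q|$. On a window of length $h=\lfloor\sqrt\ell/L^2\rfloor$ containing $k$, it follows that

$$\psi_j=\psi_k+(j-k)I_k+\tfrac12(j-k)(j-k-1)g_k+o(h^2|g_k|)+\mathcal O(\ell^{-17}).$$

Equivalence of norms on quadratic polynomials gives $h|I_k|+h^2|g_k|\le CL/\sqrt h$. Hence $|I_k|\le CL^4\ell^{-3/4}$. The second claim follows from $|\partial_I^2G|\le C|q|$.

(c) Bounded $\ell$ is covered by compactness. For large $\ell$, compare two close pieces whose values of $q,\psi_0,I_0,I_{\ell-1}$ agree within $\ell^{-10}$. The difference of their actions satisfies a linear recursion with forcing $\mathcal O(\ell^{-10})$. Its coefficient is $\mathrm{Id}+\mathcal O(1/\ell)$ under D1, and $1+\mu+\mathcal O(1/\ell)$ under D2. Solve it backwards if D2 holds and $\mu>0$, and forwards otherwise. The actions then differ by $\mathcal O(\ell^{-9})$, and the states by $\mathcal O(\ell^{-8})$. ∎

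*Lemma 4:* There is $\sigma_0>0$ with the following property. For fixed $\sigma\le\sigma_0$, with probability tending to one, every feasible trajectory whose cost does not exceed that of $\bar x$ has $\|e\|^2\le C\log N$.

*Proof:* Cut any feasible trajectory into consecutive blocks, ending each block at the first length at which it is not close. Call these blocks *complete*. At most one close block remains at the end.

A complete block of length $\ell$ has $\|e\|>1+\log\ell$. Without its last sample it is close or empty. By Lemma 3(c), the complete blocks on a given window fall into $C\ell^C$ classes of diameter at most $\ell^{-2}$. Choose a representative $e^i$ of each class. Within that class,

$$\|e^i\|\le2\|e\|,\qquad \langle\xi,e\rangle\le\langle\xi,e^i\rangle+\ell^{-2}\textstyle\sum_k|\xi_k| .$$

Put $\mathcal W(e)=\exp\big(\sigma^{-1}(\langle\xi,e\rangle-\|e\|^2/4)\big)$. The Cauchy–Schwarz and Jensen inequalities give

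$$\mathbb E\sup_{\text{complete}}\mathcal W\le C\sum_i\exp\Big(-\big(\tfrac1{16\sigma}-1\big)\|e^i\|^2\Big)\le C\ell^C\exp\Big(-\big(\tfrac1{16\sigma}-1\big)(1+\log\ell)^2\Big).$$

The constants do not depend on $\sigma$. For small $\sigma$, these bounds sum over $\ell\ge1$ to at most $1/2$.

For the last block, use $\|e\|^2\ge\|e^i\|^2/2-1$ instead. The same calculation gives the bound $Ce^{1/(4\sigma)}N^C$.

The function $\mathcal W$ is multiplicative over blocks, and disjoint windows carry independent noise. Summing over all sequences of block lengths gives

$$\mathbb E\sup_{\text{feasible}}\mathcal W\le Ce^{1/(4\sigma)}N^C\sum_{m\ge0}2^{-m}.$$

By Markov's inequality, with probability tending to one, $\langle\xi,e\rangle\le\|e\|^2/4+C\log N$ for all feasible trajectories. The cost condition is $\|e\|^2\le2\langle\xi,e\rangle$, and the lemma follows. ∎

Global minimizers exist by compactness. By Lemma 4 they are close on the whole record. By Lemma 3(a) they lie in $\mathcal U_N$, since $\beta\le1/24$. Hence they equal $\theta^\circ$. ∎

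## VI. Proof to Theorem 3

Under D2 the model can keep an approximately invariant curve while making it weakly attracting or repelling, with exponent $\mu$. This allows a transient of length $1/|\mu|$ at one end of the record. The proof shows that least squares selects the length at which such a transient best fits the noise. A related search over scales makes the likelihood ratio diverge for normal mixtures [11].

From now on $\ell=N$ and $L=1+\log N$. Statements about the noise hold with probability tending to one. Minimizing (1) means maximizing

$$\mathcal G(e)=2\langle\xi,e\rangle-\|e\|^2 .$$

By Lemma 4, only close trajectories matter. Accordingly, $\mu$ is restricted to $|\mu|\le CL/\sqrt N$. The *main range* is

$$\mathcal M=\{\mu:\ R_N/N\le|\mu|\le N^{-1/2}L^{-2}\},\qquad R_N=(\log L)^4 .$$

### A. Reduction to a family of subspaces

Let $k_*=0$ if $\mu\le0$, and $k_*=N-1$ otherwise. Put

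$$E_k=(1+\mu)^{k-k_*},\qquad h_\mu=\min(N,1/|\mu|).$$

Let $\Psi$ have second differences $E_k$ and vanish at the two indices farthest from $k_*$. Then $0\le\Psi_k\le Ch_\mu^2E_k$, so $\|\Psi\|\le Ch_\mu^{5/2}$. For $\mu\ne0$, $\Psi-E/\mu^2$ is affine in $k$.

In the other direction, a real sequence with second differences at least $g>0$ on a window of length $h\ge3$ has

$$\text{norm at least } gh^{5/2}/C. \tag{20}$$

This follows by taking second differences with step $\lfloor h/3\rfloor$.

Write $T_k=T(\bar\varphi_k)$ and $b=(\Psi_kT_k)_k$. Let $U$ be spanned by the sequences $T_k$, $kT_k$ and the columns of $\partial_aK(\bar\varphi_k,0,0)$. Let $V$ be spanned by $U$ and the columns of $\partial_cK(\bar\varphi_k,0,0)$. Set

$$U_\mu=U+\mathbb Rb,\qquad V_\mu=V+\mathbb Rb .$$

Let $\epsilon_\mu$ be the unit vector along $(E_kT_k)_k$, and denote orthogonal projectors by $\Pi$ with a subscript. Two estimates are needed:

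$$\|\Pi_V\epsilon_\mu\|\le CR_N^{-1/2}\ \text{ if }|\mu|\ge R_N/N,\qquad \operatorname{dist}(b,V)\ge h_\mu^{5/2}/C. \tag{21}$$

For the first, equidistribution shows that unit vectors of $V$ have entries $\mathcal O(N^{-1/2})$, while $\sum_k|\epsilon_{\mu,k}|\le C|\mu|^{-1/2}$.

For the second, take the component along $T_k$ of $b$ minus an element of $V$. It has the form $(\Psi-\text{affine})_k-w(\bar\varphi_k)$, where $w$ has mean zero and lies in a fixed finite-dimensional space of smooth functions. The first sequence is convex, so its total variation is at most four times its norm. The partial sums of the second are at most $C/\sqrt N$ times its norm. By summation by parts, the cosine of the angle between them is $\mathcal O(N^{-1/2})$. Now apply (20).

*Lemma 5:*

(a) A close trajectory satisfies $|\mu|/C\le|c|\le C(|\mu|+N^{-5/3})$. Its error $e$ is within $CL^{-2}$ of $V_\mu$, and within $CL^{-2}$ of $U_\mu$ if $\mu\in\mathcal M$.

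(b) Let $\mu\in\mathcal M$, $w\in U_\mu$ and $\|w\|\le L/2$. There is a close feasible trajectory with $\|e-w\|\le CL^{-2}$ and $\partial_IG(0,q)=\mu(1+o(1))$.

(c) Uniformly over close trajectories, over $\mu$, and over $w\in V_\mu$ with $\|e-w\|\le CL^{-2}$, one has $\mathcal G(e)=\mathcal G(w)+o_P(1)$.

*Proof:* (a) Summing the second equation of (7) and using Lemma 3(b) gives

$$|G(0,q)|\le CN^{-5/3}+C|c|N^{-2/3}.$$

By Lemma 1(a), $|c|$ is comparable to $|G(0,q)|+|\mu|$. This proves the first claim.

Solving (19) away from $k_*$ gives

$$g_k=g_{k_*}E_k(1+\mathcal O(N^{-1/7}))+\mathcal O(N^{-19}).$$

By (20) and $\|\psi\|\le CL$, it follows that $|g_{k_*}|h_\mu^{5/2}\le CL$. Now sum twice from the end opposite to $k_*$, an operation with nonnegative kernel. This shows that $\psi-g_{k_*}\Psi$ is within $CLN^{-1/7}$ of an affine sequence. Finally,

$$e_k=T_k\psi_k+\partial_qK(\bar\varphi_k,0,0)q+\mathcal O(|I_k|+\psi_k^2+|q|^2). \tag{22}$$

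By Lemma 3, the last term has norm at most $N^{-1/23}$. If $\mu\in\mathcal M$, the term $\partial_cK\,c$ has norm at most $C|\mu|\sqrt N\le CL^{-2}$.

(b) Write $w_k=T_k(\alpha_0+\alpha_1k+\lambda E_k)+\partial_aK(\bar\varphi_k,0,0)\delta$. By (21) and Lemma 1(b),

$$|\alpha_0|+N|\alpha_1|+|\delta|\le CL/\sqrt N,\qquad |\lambda|\le CL|\mu|^{1/2}.$$

Take $a=\bar a+\delta$. By Lemma 1(a) and the inverse function theorem, there is $c=\mathcal O(|\mu|)$ with

$$G(\alpha_1,q)=0,\qquad \partial_IG(\alpha_1,q)=\mu .$$

Then $\partial_IG(0,q)=\mu(1+\mathcal O(|\alpha_1|))$.

Prescribe $\psi_{k_*}=\alpha_0+\alpha_1k_*+\lambda$ and $I_{k_*}=\alpha_1+\lambda\mu$. Iterate the model away from $k_*$, using its inverse near the torus if $\mu>0$. The sequence $d_k=I_k-\alpha_1$ obeys

$$d_{k+1}=\big(1+\mu+\mathcal O(|\mu d_k|)\big)d_k+\mathcal O(N^{-20}).$$

Since $\sum_kE_k\le C/|\mu|$, induction gives $d_k=\lambda\mu E_k(1+\mathcal O(|\lambda\mu|))+\mathcal O(N^{-18})$. Summing, and using $\lambda^2|\mu|\le C/N$, gives

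$$\psi_k=\alpha_0+\alpha_1k+\lambda E_k+\mathcal O(1/N).$$

The trajectory stays near the torus and is therefore feasible. Expansion (22) gives $\|e-w\|\le CL^{-2}$, so it is also close.

(c) On each side of $\mu=0$, $\|\partial_\mu b\|\le CN^{7/2}$. By (21) and Lemma 3(c), the differences $e-w$ in question can be covered by $N^C$ balls of radius $1/N$. A Gaussian union bound gives

$$|\langle\xi,e-w\rangle|\le C\sqrt L\,\|e-w\|+o(1)$$

for all of them. Also $\big|\|e\|^2-\|w\|^2\big|\le C/L$. ∎

### B. A stationary Gaussian process

The maximum of $\mathcal G$ on a subspace is the squared norm of the projection of $\xi$. Put $Z(\mu)=\langle\xi,\epsilon_\mu\rangle/\sigma$. For $|\mu|\ge R_N/N$, (21) gives

$$\|\Pi_{U_\mu}\xi\|^2=\big(\|\Pi_U\xi\|^2+\sigma^2Z(\mu)^2\big)\big(1+\mathcal O(R_N^{-1/2})\big), \tag{23}$$

and the same holds with $V$ in place of $U$. Both $\|\Pi_U\xi\|$ and $\|\Pi_V\xi\|$ are $\mathcal O_P(1)$.

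Let $m=\int|T|^2d\varphi$. The variables $\xi_k^TT_k/(\sigma\sqrt m)$ are independent centered Gaussians. The variances of any $j$ consecutive ones sum to $j+\mathcal O(1)$. Their partial sums $\Sigma(t)$ on the first half of the record can thus be embedded in a Brownian motion $W$, with $|\Sigma(t)-W(t)|\le CL$ for $t<N/2$. For larger $t$, both are $\mathcal O(\sqrt t\log t)$, with $\Sigma$ held constant after the record ends.

For $\mu<0$, put $\kappa=|\log(1+\mu)|$. Summation by parts gives

$$Z(\mu)=(1+o(1/L^2))\sqrt{2\kappa}\int_0^\infty\kappa e^{-\kappa t}\Sigma(t)\,dt .$$

Replacing $\Sigma$ by $W$ costs at most $CL\big(\sqrt\kappa+\sqrt{\kappa N}e^{-\kappa N/2}\big)$. Hence, uniformly for $\mu\le-R_N/N$,

$$Z(\mu)=Y(\log\kappa)+o_P(1/L),\qquad Y(\log\kappa):=\sqrt{2\kappa}\int_0^\infty e^{-\kappa t}\,dW(t). \tag{24}$$

The process $Y$ is stationary and Gaussian, with covariance $\operatorname{sech}(s/2)$. For $\mu>0$, reverse time on the second half of the record. This gives (24) with an independent copy of $Y$.

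The following classical result is used [12, Theorem 8.2.7 and Section 11.1]. Suppose a centered stationary Gaussian process has covariance $1-\lambda_2s^2/2+o(s^2)$ at zero, with $\lambda_2>0$, and $o(1/\log s)$ at infinity. Then, as $S\to\infty$,

$$\Pr\Big(\max_{[0,S]}Y^2\le2\log S+z\Big)\to\exp\big(-\pi^{-1}\sqrt{\lambda_2}\,e^{-z/2}\big). \tag{25}$$

In the present case $\lambda_2=1/4$.

### C. Location of the optimum

Three ranges of $\mu$ are compared.

- Each half of $\mathcal M$ has length $(\frac12+o(1))L$ in the variable $\log\kappa$. Hence $\max_{\mathcal M}Z^2=2\log L+\mathcal O_P(1)$.
- The range of larger $|\mu|$ has length $\mathcal O(\log L)$ in that variable. There $\sup\|\Pi_{V_\mu}\xi\|^2=\mathcal O_P(\log\log L)$.
- For $|\mu|\le R_N/N$, normalize the component of $b$ orthogonal to $V$. By (21) and $\|\partial_\mu b\|\le CN^{7/2}$, it traces two curves of length at most $CR_N^{7/2}$. Dudley's entropy bound gives $\sup\|\Pi_{V_\mu}\xi\|^2=\mathcal O_P(\log R_N)$.

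On $\mathcal M$, the error in (23) is $o_P(1)$. By Lemma 5(a,c), every close trajectory with $\mu\in\mathcal M$ satisfies

$$\mathcal G(e)\le\|\Pi_U\xi\|^2+\sigma^2Z(\mu)^2+o_P(1). \tag{26}$$

By Lemma 5(b,c) with $w=\Pi_{U_\mu}\xi$, this value is attained up to $o_P(1)$ for every $\mu\in\mathcal M$. Outside $\mathcal M$, $\mathcal G$ is at most $o_P(\log L)$. The exponent $\mu^*$ of a global minimizer therefore lies in $\mathcal M$, and

$$Z(\mu^*)^2\ge\max_{\mathcal M}Z^2-o_P(1). \tag{27}$$

On $U_\mu$ one has $\mathcal G(w)=\|\Pi_{U_\mu}\xi\|^2-\|w-\Pi_{U_\mu}\xi\|^2$. Thus $x^*-\bar x$ is within $o_P(1)$ of $\Pi_{U_{\mu^*}}\xi$. This proves the second limit in (12).

Now fix $u\in(\frac12,1)$ and split $\mathcal M$ at $|\mu|=N^{-u}$. Discard the values with $|\log(\kappa N^u)|\le\sqrt L$. By (25), their maximum of $Y^2$ is only $\log L+\mathcal O_P(1)$.

Above this gap, replace $W(t)$ in (24) by $W(\min(t,N^u))$. Below it, replace $W(t)$ by $W(t)-W(\min(t,N^u))$. The resulting errors are uniformly $\mathcal O_P(Le^{-\sqrt L/2})$, and the two replacements are independent.

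By (25), the maxima of $Z^2-2\log L$ above and below the split therefore converge to independent variables with distribution functions

$$\exp\big(-\pi^{-1}(u-\tfrac12)e^{-z/2}\big)\qquad\text{and}\qquad\exp\big(-\pi^{-1}(1-u)e^{-z/2}\big).$$

Ties have probability zero, and the first variable is the larger with probability $2u-1$. By (27),

$$\Pr(|\mu^*|\ge N^{-u})\to2u-1 .$$

Lemma 5(a) shows that $|c^*|$ is comparable to $|\mu^*|$. This proves the first limit in (12).

### D. Local minimizers

Consider the intervals $[3j,3j+2]$ of $\log\kappa$ that lie in the negative half of $\mathcal M$. Call one *good* if $|Y|\le1$ at its endpoints and $|Y|\ge2$ at its midpoint. This event has positive probability, since $Y$ has a spectral density. The process is ergodic, so at least $L/C$ intervals are good.

For a good interval, maximize $\mathcal G$ over the compact set of close trajectories whose exponent corresponds to that interval. By Lemma 5(b,c), the maximum is at least $\|\Pi_U\xi\|^2+4\sigma^2-o_P(1)>0$. Inequality (26) excludes the endpoints of the interval, and Lemma 4 excludes $\|e\|=L$. The maximizer is thus a local minimizer of (1), with cost below that of $\bar x$. Different intervals give different minimizers. ∎

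## VII. Case Studies

### A. The Duffing Oscillator

Take the state $(z_{k-1},z_k)$ and the model

$$z_{k+1}=2z_k-z_{k-1}-a_1z_k-a_2z_k^3-(c_1+c_2z_k^2)(z_k-z_{k-1}). \tag{28}$$

Its Jacobian determinant is $1-c_1-c_2z_k^2$, and A1 holds.

Let $0<\bar a_1<2$ and $\bar a_2\ne0$. The origin is then elliptic, has no resonance of order at most four, and has a nonzero first Birkhoff coefficient. The KAM theorem [13] provides small invariant curves, filling a set of positive measure, that are Diophantine and have nonzero twist. After rescaling, the motion on them approaches the linear motion on an ellipse.

Each such curve has at least two points over every value of $z_k$ in some interval. The four regressors are therefore independent on it, which is A3.

If the term $c_2$ is left out, D1 holds because the enclosed area is nonzero. By Theorem 2, the convex method estimates $a$ at rate $N^{-1/2}$ and $c_1$ at rate $N^{-5/2}$.

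If the van der Pol term $c_2$ is included, D2 requires the area mean and the time mean of $z_k^2$ to differ. Their ratio tends to $1/2$ on small curves, so Theorem 3 applies. Adding this one term, whose true coefficient is zero, thus changes the nature of the PEP.

### B. The Lotka–Volterra Model

In logarithmic populations $(u,v)$, the symplectic Euler scheme is

$$u_{k+1}=u_k+a_1-a_2e^{v_k},\qquad v_{k+1}=v_k-a_3+a_4e^{u_{k+1}} .$$

It is a composition of two shears and has the form (2), with $n_c=0$. Neither coordinate is constant on an embedded closed curve, so A3 holds on any such invariant curve. For additive noise on the logarithms, Theorems 1 and 2 apply on every invariant curve that satisfies A2 and A4.

The two models of [1] themselves fall outside the assumptions. The explicit Euler scheme used there is not symplectic. The linear oscillator has no twist, and its statistics are covered by the theory of sinusoids [2].

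## VIII. Conclusion

For a conservative oscillator on a Diophantine torus with twist, the aim of [1] can be achieved on arbitrarily long records, provided the fitted damping terms are absent or independent. A bounded number of convex problems gives an efficient estimate without initialization. Below a fixed Gaussian noise level, with probability tending to one, it gives the global solution of the PEP to any prescribed polynomial accuracy.

The condition on the damping terms cannot simply be dropped. In the plane, a second nondegenerate term produces a diverging number of local minimizers and a random convergence exponent.

The results are asymptotic and require full state measurements. Conditions D1 and D2 do not exhaust all cases. In particular, excess damping with several degrees of freedom is not treated.
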